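\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand\id{\mathbf 1}
\newcommand\graph[1]{[\![#1]\!]}
\newcommand\F{\mathcal F}
\newcommand\cH{\mathcal H}
\newcommand\cK{\mathcal K}
\newcommand\cA{\mathcal A}
\newcommand\cY{\mathcal Y}
\newcommand\cU{\mathcal U}
\newcommand\ff{\mathbb F}
\newcommand\hh{\mathbb H}
\newcommand\kk{\mathbb K}
\newcommand\D{\mathbb D}
\newcommand\N{\mathbb N}
\renewcommand\P{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\Hh{H^{\mathrm{hon}}}

\begin{document}

\title[Honest entropy and stability of martingale spaces]{Honest entropy and stability of martingale spaces under arbitrary side information}
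\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discrete random variable is disclosed at an arbitrary random time. We ask when this preserves semimartingales and martingale spaces in \emph{every} filtration containing the reference one, on a probability space that carries an independent uniform variable. Semimartingales are preserved if and only if the graph of the time is covered by countably many honest times. For $1\le r<p<\infty$, the space $H^p$ embeds in the semimartingale space $S^r$ if and only if an entropy counted relative to honest times is finite. For $r=p$, the condition is that the disclosed information always has a bounded number $k$ of possible values, and the best constant is of order $\sqrt{1+\log k}$. No continuity of martingales is assumed.
\end{abstract}

\maketitle

\section{Introduction}

For the initial enlargement of a filtration $\ff$ with a countable partition $\mathcal C=(C_n)_n$, Meyer \cite{meyer} and Yor \cite{yor85} measured the perturbation of martingales by the entropies
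\[
H_q(\mathcal C):=\sum_n\P(C_n)\Big[\log\frac1{\P(C_n)}\Big]^q .
\]
Meyer asked for a counterpart when information arrives progressively. Aksamit \cite{aksamit} gave one for a discrete variable $\xi$ disclosed at a thin time $\tau$, that is, a time whose graph is covered by countably many stopping times \cite{thin}. She assumes that $\ff$-martingales are continuous and that the pair $(\xi,\tau)$ is $\F_\infty$-measurable. Finiteness of her entropy $H_{\gamma/2}(\xi,\tau)$ is then equivalent to an inequality for stochastic integrals whose integrands are predictable in the enlarged filtration $\ff^{\xi,\tau}$. In particular it is sufficient for
\begin{equation}\label{embed}
H^p(\ff)\subset S^r(\ff^{\xi,\tau}),\qquad \frac1r=\frac1p+\frac1\gamma .
\end{equation}

Is some entropy \emph{necessary} for the stability of martingale spaces? Two examples suggest not. A pair independent of $\F_\infty$ leaves martingales untouched, whatever its entropy. An honest time preserves semimartingales and satisfies norm inequalities without loss of exponent \cite{barlow,yor78,dm78,jeulin}, although it need not be thin, and may be thin with infinite entropy.

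These examples are of different kinds. Independence can be lost when $\ff$ is replaced by a larger filtration, whereas honesty, like thinness, cannot. We therefore ask for which pairs \eqref{embed} holds \emph{with every filtration $\hh\supset\ff$ in place of $\ff$}. This is the relevant property when $\ff$ is only a lower bound on what is known, or when several enlargements are to be combined.

The answer is that entropy has to be counted relative to honest times. Call an event $A$ honest if, for every $t$, the pair agrees on $A\cap\{\tau<t\}$ with an $\F_t$-measurable variable. For an arbitrary random time $\tau$ we define the \emph{honest entropy}
\begin{equation}\label{hon}
\Hh_q(\xi,\tau):=\inf\{H_q(\mathcal C):\ \mathcal C\text{ is a countable partition of $\Omega$ into honest events}\},
\end{equation}
with $\inf\emptyset=\infty$. Assume that the space carries a uniform variable independent of $\ff$ and of the pair. Theorem \ref{th:H} states that semimartingales are preserved for all $\hh\supset\ff$ exactly when such a partition exists. So the classical theorems on partitions and on honest times, taken together, account for every time with this property. Theorem \ref{th:main} states that, for $r<p$, the embedding holds for all $\hh\supset\ff$ exactly when $\Hh_{\gamma/2}(\xi,\tau)<\infty$. It also settles the case $r=p$ and gives the order of the best constants. Theorems \ref{th:peak} and \ref{th:thin} compare \eqref{hon} with conditional entropies. In particular they extend \eqref{embed}, under Aksamit's entropy condition, to arbitrary filtrations and to pairs that are not $\F_\infty$-measurable.

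For one given pair of filtrations, preservation of semimartingales is studied in \cite{jeulin,jacod,lr}, and Ankirchner, Dereich and Imkeller \cite{adi} characterise continuous embeddings by generalised entropies of the information increment. We know of no earlier necessary condition for stability under all side information. The filtrations which we construct to prove necessity use auxiliary randomness and have discontinuous martingales.

\section{Progressive enlargement with side information}

\subsection{Preliminaries}
We work on a complete probability space $(\Omega,\mathcal G,\P)$. All filtrations are contained in $\mathcal G$ and satisfy the usual conditions. We fix a filtration $\ff$, a random time $\tau$ with values in $[0,\infty]$ and a random variable $\xi$ with values in $\N=\{1,2,\dots\}$. Throughout the paper we assume that
\begin{equation}\label{R}\tag{\bf R}
\text{there is a uniform variable independent of }\F_\infty\vee\sigma(\xi,\tau).
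\end{equation}
This can always be arranged by taking a product with $[0,1]$. We split that variable into countably many independent uniform variables, and call one of them \emph{fresh} if it has not yet been used in the construction at hand.

Put $\eta:=(\tau,\xi)$, which belongs to $E:=[0,\infty)\times\N$ when $\tau<\infty$. Let $\eta_t$ equal $\eta$ on $\{\tau<t\}$ and a cemetery point $\partial$ elsewhere. The progressive enlargement $\hh^{\xi,\tau}$ of a filtration $\hh$ is given by
\[
\cH^{\xi,\tau}_t:=\bigcap_{s>t}\cH_s\vee\sigma(\eta_s).
\]
We write $\hh^\tau$ when $\xi\equiv1$. Hypothesis $(\mathcal H')$ for $(\hh,\hh^{\xi,\tau})$ means that all $\hh$-semimartingales are $\hh^{\xi,\tau}$-semimartingales. A time $L$ is honest if, for each $t$, it agrees on $\{L<t\}$ with an $\F_t$-measurable variable. Ends of optional sets are honest \cite{jeulin}.

A \emph{finite enlargement} of a filtration $\kk$ has the form $\cK_t\vee\sigma(V_j:s_j\le t)$, with finitely many deterministic times $s_j$ and finitely valued variables $V_j$. It satisfies the usual conditions. We say that $V_j$ is disclosed at $s_j$.

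Let $\D_m:=\{i2^{-m}:1\le i\le m2^m\}$ and $\D:=\bigcup_m\D_m$. An \emph{$m$-cell} is a set $[s-2^{-m},s)\times\{x\}\subset E$ with $s\in\D_m$ and $x\le m$. We denote by $\mathcal J_m(t)$ the set of $m$-cells contained in $[0,t)\times\N$.

\subsection{Honest events and width}
An \emph{$\F_t$-list of length $k$} is an $\F_t\otimes\mathcal B(E)$-measurable random set with at most $k$ points. Since $\F_t$ is complete, it can be enumerated by $k$ variables that are $\F_t$-measurable with values in $E\cup\{\partial\}$.

\begin{definition}
An event $A$ has \emph{width at most $k$} if for every $t\in\D$ there is an $\F_t$-list $S_t$ of length $k$ such that $\eta\in S_t$ a.s.\ on $A\cap\{\tau<t\}$. The least such $k\ge1$ is its width. An event of width one is called \emph{honest}.
\end{definition}

By passing to limits from the left, one sees that this is the notion of honest event used in \eqref{hon}.

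\begin{lemma}\label{lem:split}
An event $A$ of width at most $k$ is a disjoint union of honest events $A_1,A_2,\dots$ such that $\P(A\setminus(A_1\cup\dots\cup A_n))\le e^{-n/(3k)}\P(A)$ for all $n$.
\end{lemma}

\begin{proof}
Subevents of $A$ also have width at most $k$. By iteration, it is enough to find an honest $A'\subset A$ with $\P(A')\ge\P(A)/(3k)$.

Delete from $S_t$ each point $(s,x)$ such that $s\ge t$, or such that $(s,x)\notin S_u$ for some $u\in\D\cap(s,t)$. The new lists still contain $\eta$ on $A\cap\{\tau<t\}$. On $\{\tau<\infty\}$, the sets $\{(s,x)\in S_t:s\le\tau\}$ now increase as $t$ decreases to $\tau$ in $\D\cap(\tau,\infty)$. So their union $R$ has at most $k$ points, and it contains $\eta$ on $A$.

For a Borel set $B\subset E$, the event
\[
A_B:=A\cap\big(\{\tau=\infty\}\cup\{\tau<\infty,\ R\cap B=\{\eta\}\}\big)
\]
is honest. Indeed, on $A_B\cap\{\tau<t\}$ the point $\eta$ is the lexicographically first point of $S_t\cap B$.

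Choose $B$ at random, as a union of $m$-cells retained independently with probability $1/k$. Fix an outcome in $A\cap\{\tau<\infty\}$. For all large $m$, the point $\eta$ lies in an $m$-cell containing no other point of $R$. Then $R\cap B=\{\eta\}$ with probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. Since $e<3$, Fatou's lemma and Fubini's theorem give a deterministic $B$ with $\P(A_B)\ge\P(A)/(3k)$.
\end{proof}

The next lemma lets us pass from finite grids to continuous time.

\begin{lemma}\label{lem:compact}
Let $f_m$ be $[0,1]$-valued variables converging weakly in $L^2$ to $f$ along a subsequence. Suppose that for each $m$ in this subsequence and each $t\in\D_m$ there are $\F_t$-measurable weights $\mu^m_t(J)\ge0$, $J\in\mathcal J_m(t)$, such that
\[
\sum_J\mu^m_t(J)\le1\qquad\text{and}\qquad f_m\le\mu^m_t(J)\ \text{ on }\{\eta\in J\}.
\]
Then $\{f\ge1/k\}$ has width at most $k$, for every $k$.
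\end{lemma}

\begin{proof}
Extend $\mu^m_t$ additively to the coarser cells contained in $[0,t)\times\N$. By a diagonal argument we may assume that $\mu^m_t(J)$ converges weakly to some $\mu_t(J)$, for every $t\in\D$ and every cell $J\subset[0,t)\times\N$. The limits are $\F_t$-measurable, their sum over disjoint cells is at most one, and $f\le\mu_t(J)$ on $\{\eta\in J\}$.

Let $S_t$ consist of the points $\zeta\in[0,t)\times\N$ such that $\mu_t(J)\ge1/k$ for every cell $J$ with $\zeta\in J\subset[0,t)\times\N$. Any $k+1$ points of $[0,t)\times\N$ lie in disjoint cells of this kind, so $S_t$ is a list of length $k$. It contains $\eta$ on $\{f\ge1/k,\ \tau<t\}$.
\end{proof}

\subsection{Constructing side information}\label{s:side}
We now isolate events on which a hidden value is exactly uniform, and disclose that value one binary digit at a time. Fix a filtration $\kk$, times $0<t_1<\dots<t_n$, finite sets $\cY_1\subset\dots\subset\cY_n$ and a variable $Y$ with values in $\cY_n\cup\{\partial\}$.

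A \emph{selection} is a family of disjoint events $B_{i,\Lambda}\subset\{Y\in\Lambda\}$, indexed by $i\le n$ and by the sets $\Lambda\subset\cY_i$ with $|\Lambda|\in\{2,4,8,\dots\}$, such that
\begin{equation}\label{uniform}
\P(B_{i,\Lambda}\cap\{Y=y\}\,|\,\cK_{t_i})\quad\text{does not depend on }y\in\Lambda .
\end{equation}
Its \emph{level} $\lambda$ equals $\log_2|\Lambda|$ on $B_{i,\Lambda}$, and $0$ outside all these events.

The following lemma is a conditional version of the Misra--Gries procedure \cite{mg}, which discards groups of distinct values until few values remain.

\begin{lemma}\label{lem:select}
Let $B$ be an event, $d\in\N$, and $U$ a uniform variable independent of $\cK_\infty\vee\sigma(Y,B)$. There is a selection by subevents of $B$, using only sets with $|\Lambda|=2^d$, with the following properties.
\begin{itemize}
\item[(a)] $B_{i,\Lambda}\in\cK_{t_i}\vee\sigma(Y,B,U)$.
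\item[(b)] Let $B'$ be the unselected part of $B$. For each $i$, there is a $\cK_{t_i}$-measurable subset of $\cY_i$ with fewer than $2^d$ elements which contains $Y$ on $B'\cap\{Y\in\cY_i\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Split $U$ into independent uniform variables $U_{i,\Lambda}$. Run through the pairs $(i,\Lambda)$ with $|\Lambda|=2^d$, in an order for which $i$ is nondecreasing. At step $(i,\Lambda)$, let $R$ be the part of $B$ not yet selected, and put
\[
\pi_y:=\P(R\cap\{Y=y\}\,|\,\cK_{t_i}),\qquad c:=\min_{y\in\Lambda}\pi_y,\qquad
B_{i,\Lambda}:=\bigcup_{y\in\Lambda}R\cap\{Y=y,\ U_{i,\Lambda}\pi_y<c\}.
\]
The conditional probability in \eqref{uniform} equals $c$, and (a) holds by induction.

This step replaces $\pi_y$ by $\pi_y-c$ for $y\in\Lambda$, so one of these numbers becomes zero. Once all $\Lambda\subset\cY_i$ have been treated, the set $\{y\in\cY_i:\pi_y>0\}$ contains none of them. It therefore has fewer than $2^d$ elements, which gives (b).
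\end{proof}

Given a selection, fix bijections $c_\Lambda:\Lambda\to\{-1,1\}^{\log_2|\Lambda|}$. Let $b_{i,l}$ be the $l$-th coordinate of $c_\Lambda(Y)$ on each $B_{i,\Lambda}$ with $l\le\log_2|\Lambda|$, and $0$ elsewhere. Take $\varepsilon>0$ smaller than every $t_{i+1}-t_i$, and times
\[
t_i<u_{i,1}<u_{i,2}<\dots<t_i+\varepsilon,\qquad l\le\log_2|\cY_n| .
\]
Let $\kk'$ be the finite enlargement of $\kk$ in which the events $B_{i,\Lambda}$ are disclosed at $t_i$ and $b_{i,l}$ is disclosed at $u_{i,l}$. We call $\kk'$ a \emph{spelling} of the selection. For $u=u_{i,l}$ we write
\[
b_u:=b_{i,l},\qquad \beta_u:=\E[b_u|\cK'_{u-}].
\]
Note that $\sum_u|b_u|=\lambda$.

\begin{lemma}\label{lem:spell}
We have $\beta_u=0$ on $\{b_u=0\}$. Moreover $\sum_u|\beta_u|\to0$ in every $L^r$, $r<\infty$, as $\varepsilon\to0$, whatever the choice of the times $u_{i,l}$.
\end{lemma}

\begin{proof}
Let $u=u_{i,l}$. The first claim holds because $\{b_u=0\}\in\cK'_{t_i}$.

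Let $\mathcal V$ be the finite $\sigma$-field generated by what the spelling discloses strictly before $u$. It does not depend on $\varepsilon$. Its atoms inside $B_{i,\Lambda}$ are determined by the coordinates of $c_\Lambda(Y)$ preceding the $l$-th. So \eqref{uniform} gives $\E[b_u\id_V|\cK_{t_i}]=0$ for every atom $V$ of $\mathcal V$. Since $\cK'_{u-}\subset\cK_{t_i+\varepsilon}\vee\mathcal V$,
\[
\E|\beta_u|\le\sum_V\E\big|\E[b_u\id_V|\cK_{t_i+\varepsilon}]\big| .
\]
The right-hand side tends to zero by right-continuity of $\kk$. As $|\beta_u|\le1$, the lemma follows.
\end{proof}

\subsection{Hypothesis $(\mathcal H')$}
In the next theorem, the implication from (b) to (a) combines classical results, and the idea of patching random times along a partition goes back to \cite{dm78}. The new part is the converse.

\begin{theorem}\label{th:H}
Under \eqref{R}, the following conditions are equivalent:
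\begin{itemize}
\item[(a)] $(\mathcal H')$ holds for $(\hh,\hh^{\xi,\tau})$, for every filtration $\hh\supset\ff$;
\item[(b)] there are $\ff$-honest times $L_n$ such that $\graph\tau\subset\bigcup_n\graph{L_n}$ a.s.;
\item[(c)] $\Omega$ is a countable union of honest events.
\end{itemize}
\end{theorem}

\begin{proof}
Under (b), the events $\{\tau=L_n,\ \xi=x\}$ and $\{\tau=\infty\}$ are honest, so (c) holds.

Conversely, let $A$ be honest. For $s\in\D$, let $\tau_s\ge0$ be $\F_s$-measurable and equal to $\tau$ on $A\cap\{\tau<s\}$. The process
\[
\alpha_t:=\inf_{u>t}\ \sup_{s\in\D,\,s\le u}(\tau_s\wedge s)
\]
is adapted, increasing and right-continuous. On $A$ it equals $\tau$ for all $t\ge\tau$. So the end of the optional set $\{t:\alpha_t=t\}$ equals $\tau$ on $A\cap\{\tau<\infty\}$. Hence (c) implies (b).

Assume (b) and put $L_0:=\infty$. Enlarge $\hh$ initially with $\xi$ and with the first $n$ such that $\tau=L_n$. A countable partition preserves semimartingales \cite{meyer,jacod}. In the resulting filtration $\tau$ is honest, so a further progressive enlargement with $\tau$ also preserves them \cite{barlow,yor78}. This last filtration contains $\hh^{\xi,\tau}$. By Stricker's theorem \cite{stricker}, a semimartingale remains one in any subfiltration to which it is adapted, and (a) follows.

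It remains to show that (a) implies (b). By Stricker's theorem again we may take $\xi\equiv1$, so that cells are dyadic intervals. We suppose that (c) fails and construct a filtration violating (a).

\emph{Step 1. A property of fine grids.}
Remove from $\Omega$ a countable union of honest events of maximal probability, including $\{\tau=\infty\}$. We obtain an integer $t^*$ and an event $\Omega_0\subset\{\tau<t^*\}$, of probability $p_0>0$, all of whose honest subevents are null.

Let $\delta_m(k)$ be the supremum of $\P(A)$ over the events $A\subset\Omega_0$ with this property: for each $t\in\D_m$, some $\F_t$-measurable family of at most $k$ $m$-cells covers $\tau$ on $A\cap\{\tau<t\}$. Then
\begin{equation}\label{delta}
\lim_{m\to\infty}\delta_m(k)=0\qquad\text{for every }k.
\end{equation}
Otherwise there are such events $A_m$ for which $f_m:=\id_{A_m}/k$ has a nonzero weak limit along a subsequence. The limit vanishes outside $\Omega_0$. Lemma \ref{lem:compact}, with weight $1/k$ on each cell of the family, gives a non-null subevent of $\Omega_0$ of finite width. By Lemma \ref{lem:split} it contains a non-null honest event, which is impossible.

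\emph{Step 2. Reduction to an induction.}
We shall construct successive finite enlargements $\ff=\hh^0\subset\hh^1\subset\cdots$, disjoint finite sets $\cU_n\subset(0,t^*)$ and numbers $a_n>0$. To each $u\in\cU_n$ we attach an $\cH^n_u$-measurable variable $b_u\in\{-1,0,1\}$, its conditional mean $\beta_u:=\E[b_u|\cH^n_{u-}]$, and an $(\cH^n)^\tau_{u-}$-measurable variable $g_u\in[-1,1]$. We require that
\begin{itemize}
\item[(i)] $\E[b_u|\cH^n_{u-}]=\beta_u$ also for $u\in\cU_1\cup\dots\cup\cU_{n-1}$;
\item[(ii)] $a_n^2\sum_{u\in\cU_n}b_u^2\le4^{-n}$;
\item[(iii)] $\P\big(a_n\sum_{u\in\cU_n}g_u(b_u-\beta_u)\ge1\big)\ge p_0/2$.
\end{itemize}
Granting this, let $\hh$ be the smallest filtration containing all $\hh^n$. Then $\cH_{u-}=\bigvee_n\cH^n_{u-}$, so (i) gives $\E[b_u|\cH_{u-}]=\beta_u$. By (ii), the series
\[
X:=\sum_na_n\sum_{u\in\cU_n}(b_u-\beta_u)\id_{[u,\infty)}
\]
converges in the space of square integrable $\hh$-martingales.

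The processes $G^n:=\sum_{u\in\cU_n}g_u\id_{\{u\}}$ are $\hh^\tau$-predictable and bounded by one. They tend to zero pointwise, since their supports are disjoint. If $X$ were an $\hh^\tau$-semimartingale, then $(G^n\cdot X)_{t^*}=\sum_{u\in\cU_n}g_u\Delta X_u$ would tend to zero in probability, by dominated convergence. This contradicts (iii).

\emph{Step 3. The construction at stage $n$.}
New disclosures about $\tau$ could reveal the digits $b_u$ of earlier stages too soon. To prevent this we hide $\tau$ among decoys. Apply Lemma \ref{lem:decoy} to the earlier digits, in chronological order, and to the $\sigma$-fields $\cH^{n-1}_{u-}$. It gives a random vector $\Gamma$, with a deterministic number $M$ of coordinates, such that $\tau$ is always among the coordinates and
\begin{equation}\label{hide}
\E[b_u|\cH^{n-1}_{u-}\vee\sigma(\Gamma)]=\beta_u,\qquad u\in\cU_1\cup\dots\cup\cU_{n-1}.
\end{equation}
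Choose $d$ so large that $a_n:=2^{-n}(Md)^{-1/2}$ satisfies $a_n(d-1)\ge1$.

Consider the windows $W_j:=[(j-1)h,jh-h')$ for $1\le j\le j^*:=t^*/h$, where $h'<h$ are negative powers of two. Let $\rho_j$ be the smallest coordinate of $\Gamma$ in $W_j$, and $\infty$ if there is none. Taking first $h$ and then $h'$ small enough, we have
\begin{equation}\label{loss1}
\P\Big(\Omega_0\setminus\bigcup_j\{\rho_j=\tau\}\Big)\le p_0/8 .
\end{equation}

Starting from $\hh^{n-1}$, we treat the windows from left to right. Let $\kk$ be the finite enlargement of $\ff$ obtained before treating $W_j$. Let $Q$ be the number of atoms generated by all the variables that it discloses. By \eqref{delta}, choose $m\ge t^*$ such that $W_j$ is a union of $m$-cells and $\delta_m(Q2^d)\le p_0/(8j^*)$.

Let $t_1<t_2<\cdots$ be the right endpoints of these cells and $\cY_i$ the set of the first $i$ cells. Let $Y$ be the cell containing $\rho_j$, with $Y=\partial$ if $\rho_j=\infty$. Apply Lemma \ref{lem:select} with $B=\Omega$ and a fresh uniform variable, and let $B'_j$ be the unselected event.

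On each of the $Q$ atoms, the set in Lemma \ref{lem:select}(b) agrees with an $\F_{t_i}$-measurable set of fewer than $2^d$ cells. The union of these $Q$ sets covers $\tau$ on $B'_j\cap\{\rho_j=\tau<t_i\}$. The union obtained for the last $t_i$ also serves at all later times, and nothing is required at grid times before $t_1$. Hence
\begin{equation}\label{loss2}
\P(\Omega_0\cap\{\rho_j=\tau\}\cap B'_j)\le\delta_m(Q2^d)\le p_0/(8j^*).
\end{equation}

Now replace $\kk$ by a spelling of this selection, with $\varepsilon<h'$ and with times $u_{i,l}$ not used before. By Lemma \ref{lem:spell} we can arrange that the digits of this window satisfy
\begin{equation}\label{loss3}
\E\sum_u|\beta_u|\le p_0/(8j^*).
\end{equation}
For $u=u_{i,l}$ with $l\le d$, put
\[
g_u:=\sum_{|\Lambda|=2^d}\id_{B_{i,\Lambda}}\sum_{y\in\Lambda}\id_{\{\tau\in y\}}\,c_\Lambda(y)_l ,
\]
and put $g_u:=0$ if $l>d$. The cells involved lie in $[0,t_i)$, so $g_u$ is known at time $t_i<u$ once $\tau$ is added progressively. After the last window, let $\hh^n$ be the resulting filtration and $\cU_n$ the set of new times $u$.

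\emph{Step 4. Verification.}
Later windows disclose nothing before the digits of $W_j$. So the variables $\beta_u$ of the spellings equal $\E[b_u|\cH^n_{u-}]$, as required.

Let $U$ collect the uniform variables used for the selections of this stage. It is independent of $\cH^{n-1}_\infty\vee\sigma(\Gamma)$. Lemma \ref{lem:select}(a) and induction on $j$ give
\[
\cH^n_t\subset\cH^{n-1}_t\vee\sigma(\Gamma,U)\qquad\text{for all }t.
\]
Thus (i) follows from \eqref{hide}. At most $M$ of the $\rho_j$ are finite, and each produces at most $d$ nonzero digits, which gives (ii).

Finally, on $\{\rho_j=\tau<\infty\}\setminus B'_j$ we have $g_u=b_u$ for the digits of $W_j$ and $g_u=0$ for those of the other windows. There $\sum_{u\in\cU_n}g_ub_u=d$. By \eqref{loss1}--\eqref{loss3} and Markov's inequality, $\sum_{u\in\cU_n}g_u(b_u-\beta_u)\ge d-1$ with probability at least $5p_0/8$. This proves (iii).
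\end{proof}

Condition (b) forces the conditional law of $\tau$ given $\F_t$ to be purely atomic on $[0,t)$. This weaker property is not sufficient.

\begin{example}
Attach independent fair coins to the dyadic subintervals $I$ of $[0,1)$. Let $\ff$ be generated by showing the coin of $I$ at time $\sup I+|I|$. Start from $I_0=[0,1)$, let the coin of $I_n$ choose one of its halves as $I_{n+1}$, and let $\tau$ be the limit point. On $\{\tau<t\}$, the time $\tau$ is determined by $\F_t$ and by any sufficiently small $I_n$. So its conditional law is purely atomic on $[0,t)$.

Let $A$ be honest. Enlarging it to the event on which all its lists are correct, we may assume that it depends only on the coins. The map $\phi_n$ which flips the coin of $I_n$ is a measure preserving involution. It changes only a coin of generation $n$, so $\P(A\cap\phi_n^{-1}A)\to\P(A)$. At time $\sup I_n+|I_n|/2$ that coin is still hidden, while its two values a.s.\ give different values of $\tau$, both in the past. Hence $\P(A\cap\phi_n^{-1}A)=0$. All honest events are therefore null, and $(\mathcal H')$ fails for some $\hh\supset\ff$.
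\end{example}

\section{Honest entropy of a pair $(\xi,\tau)$}

\subsection{Main result}
We first place the definition \eqref{hon} between the two classical cases.

\begin{remark}
(a) If $\tau$ is honest and $\xi$ is constant, then $\Hh_q(\xi,\tau)=0$.
(b) If $\tau=0$ and $\F_0$ is trivial, right-continuity shows that the honest events are those on which $\xi$ is constant. Then $\Hh_q(\xi,0)$ is the entropy $H_q$ of the partition generated by $\xi$.
\end{remark}

For $1\le p<\infty$, let $H^p(\hh)$ be the space of $\hh$-martingales, null at zero, such that $\|X\|_{H^p}:=\|[X]_\infty^{1/2}\|_p<\infty$. For a special semimartingale null at zero, with canonical decomposition $X=M+V$, put
\[
\|X\|_{S^r}:=\big\|[M]^{1/2}_\infty\big\|_r+\Big\|\int_0^\infty|dV_t|\Big\|_r .
\]
This norm is taken to be infinite for other processes. We are interested in
\[
K_{p,r}:=\sup\big\{\|X\|_{S^r(\hh^{\xi,\tau})}:\ \hh\supset\ff,\ \|X\|_{H^p(\hh)}\le1\big\}.
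\]
The symbol $\asymp$ denotes two-sided bounds in $[0,\infty]$ with constants depending only on the exponents.

\begin{theorem}\label{th:main}
Assume \eqref{R}. Let $1\le r\le p<\infty$ and define $\gamma\in(1,\infty]$ by $\frac1r=\frac1p+\frac1\gamma$. The following conditions are equivalent:
\begin{itemize}
\item[(a)] $H^p(\hh)\subset S^r(\hh^{\xi,\tau})$ for every filtration $\hh\supset\ff$;
\item[(b)] $K_{p,r}<\infty$;
\item[(c)] $\Hh_{\gamma/2}(\xi,\tau)<\infty$ if $r<p$, and $\Omega$ has finite width if $r=p$.
\end{itemize}
More precisely, if $k\le\infty$ denotes the width of $\Omega$, then
\[
K_{p,r}\asymp1+\Hh_{\gamma/2}(\xi,\tau)^{1/\gamma}\quad\text{for }r<p,
\qquad\text{and}\qquad K_{p,p}\asymp\sqrt{1+\log k}.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{th:main}}
Call $\kappa:\Omega\to\N$ a \emph{width function} if $\{\kappa\le k\}$ has width at most $k$ for every $k$. For $\gamma\in[1,\infty]$ put
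\[
\Theta_\gamma:=\inf_\kappa\big\|(1+\log\kappa)^{1/2}\big\|_\gamma .
\]
Clearly $\Theta_\infty=\sqrt{1+\log k}$, where $k$ is the width of $\Omega$. We compare $\Theta_\gamma$ first with the honest entropy and then with $K_{p,r}$.

\emph{Step 1. For $1\le\gamma<\infty$ and $q=\gamma/2$,}
\begin{equation}\label{theta}
\Theta_\gamma^\gamma\asymp1+\Hh_q(\xi,\tau).
\end{equation}
Order the members $C_n$ of an honest partition by decreasing probability, and let $\kappa:=n$ on $C_n$. This is a width function, and $n\le1/\P(C_n)$. So $\Theta_\gamma^\gamma\le C_q(1+H_q(\mathcal C))$.

Conversely, let $\kappa$ be a width function. Split each $\{\kappa=k\}$ by Lemma \ref{lem:split}, and let $N$ be the index of the piece. The pair $(\kappa,N)$ generates an honest partition $\mathcal C$, and $\P(N>j\kappa)\le e^{-j/3}$ for $j\in\N$. Apply Lemma \ref{lem:barron} to this pair, with a trivial $\sigma$-field and $\nu\{(k,n)\}=(2kn)^{-2}$. We obtain
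\[
H_q(\mathcal C)\le C_q\big(1+\E[(\log\kappa+\log N)^q]\big)\le C'_q\,\E[(1+\log\kappa)^q].
\]

\emph{Step 2. The bound $K_{p,r}\le C_{p,r}\Theta_\gamma$.}
We use the description of $S^r$ by elementary integrals \cite[Chapters VII and VIII]{dm}. For a c\`adl\`ag adapted process $X$ null at zero, it gives
\begin{equation}\label{elem}
\|X\|_{S^r}\le C_r\sup_G\Big\|\sup_t|(G\cdot X)_t|\Big\|_r .
\end{equation}
Here $G=\sum_{i=1}^ng_i\id_{(t_{i-1},t_i]}$ runs over the predictable processes with deterministic times $t_i$ and $|g_i|\le1$.

Let $X\in H^p(\hh)$, and let $G$ be such a process for $\hh^{\xi,\tau}$. By moving the times slightly to the right and using Fatou's lemma, we may assume that they belong to $\D$ and that $g_i$ is $\cH_{t_{i-1}}\vee\sigma(\eta_{t_{i-1}})$-measurable. By refining the grid, it is enough to bound the maximum of $|G\cdot X|$ over the grid. Write
\[
g_i(\omega)=\varphi_i(\omega,\eta_{t_{i-1}}(\omega)),\qquad d_i:=X_{t_i}-X_{t_{i-1}},
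\]
where $\varphi_i$ is $\cH_{t_{i-1}}\otimes\mathcal B(E\cup\{\partial\})$-measurable and $|\varphi_i|\le1$. The Burkholder--Davis--Gundy inequalities give $\|(\sum_id_i^2)^{1/2}\|_p\le C_p\|X\|_{H^p}$.

Let $\kappa$ be a width function. For each $k$, place the points of the lists of $\{\kappa\le k\}$ at times $t_0,t_1,\dots$ in $k$ slots, as in the greedy colouring of an interval graph. A point common to two consecutive lists keeps its slot, and new points fill free slots in lexicographic order. Let $\zeta^{k,c}_i$ be the content of slot $c$ at time $t_i$, or $\partial$ if it is empty. This variable is $\F_{t_i}$-measurable. Define $\hh$-predictable multipliers by
\[
v^1_i:=\varphi_i(\cdot,\partial),\qquad v^N_i:=\varphi_i(\cdot,\zeta^{k,c}_{i-1})\quad\text{for }N=1+\tfrac12k(k-1)+c,\ \ 1\le c\le k .
\]

On $\{\kappa=k\}$, the point $\eta$ occupies the same slot at all grid times after $\tau$. So $g_i=v^1_i$ while $t_{i-1}\le\tau$, and afterwards $g_i=v^N_i$ for a single random $N\le2\kappa^2$. Let $M^*$ be the maximal function of Lemma \ref{lem:max} for these multipliers. Then
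\[
\max_j\Big|\sum_{i\le j}g_id_i\Big|\le\Big(1+2\sqrt{1+\log(2\kappa^2)}\Big)M^*\le4(1+\log\kappa)^{1/2}M^* .
\]
H\"older's inequality, Lemma \ref{lem:max} and \eqref{elem} give the required bound.

\emph{Step 3. A selection at all levels.}
Fix $m$. In Section \ref{s:side} take $\kk=\ff$, let $t_i$ run through $\D_m$, and put $\cY_i=\mathcal J_m(t_i)$. Let $Y$ be the $m$-cell containing $\eta$, or $\partial$ if there is none. Choose $d_0$ such that $2^{d_0}$ exceeds the number of $m$-cells.

Apply Lemma \ref{lem:select} successively with $d=d_0,d_0-1,\dots,1$, each time to the part of $\Omega$ still unselected and with a fresh uniform variable. Together these events form one selection, of level $\lambda_m<d_0$. We claim that, for all $\gamma\in[1,\infty]$,
\begin{equation}\label{levels}
\Theta_\gamma\le3\Big(1+\sup_m\|\lambda_m^{1/2}\|_\gamma\Big).
\end{equation}

The part left after step $d$ is $\{\lambda_m<d\}$. Let $S^d_t\subset\mathcal J_m(t)$ be the sets given at that step by Lemma \ref{lem:select}(b). Then
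\[
f_m:=4^{-\lambda_m-1},\qquad\mu^m_t(J):=\sum_{d=1}^{d_0}4^{-d}\id_{\{J\in S^d_t\}}
\]
satisfy the inequalities in Lemma \ref{lem:compact}. Let $f$ be a weak limit of a subsequence of $(f_m)$.

For every $q>0$ the function $x\mapsto[\log(e/x)]^q$ is convex on $(0,1]$, and we give it the value $\infty$ at zero. Its expectation is then weakly lower semicontinuous. Constant lower bounds on $f_m$ also pass to $f$, which covers $\gamma=\infty$. Since $\log(e/f_m)\le3(1+\lambda_m)$, we get
\[
\big\|[\log(e/f)]^{1/2}\big\|_\gamma\le\sqrt3\,\Big(1+\sup_m\|\lambda_m^{1/2}\|_\gamma\Big).
\]
If this is finite, then $f>0$ a.s., and $\kappa:=\lceil1/f\rceil$ is a width function by Lemma \ref{lem:compact}. As $1+\log\kappa\le2\log(e/f)$, \eqref{levels} follows.

\emph{Step 4. Martingales which become predictable.}
Suppose that $\lambda:=\lambda_m$ is not a.s.\ zero, and let $\hh^m$ be a spelling of the selection of Step 3. Put $\psi:=\lambda^{\gamma/(2p)}$ if $\gamma<\infty$, and $\psi:=\id_{\{\lambda=\|\lambda\|_\infty\}}$ if $\gamma=\infty$. In both cases
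\[
\|\psi\lambda^{1/2}\|_r=\|\psi\|_p\,\|\lambda^{1/2}\|_\gamma .
\]
Define
\[
X^m:=\frac{\psi\lambda^{-1/2}}{2\|\psi\|_p}\sum_u(b_u-\beta_u)\id_{[u,\infty)},
\]
with $X^m:=0$ on $\{\lambda=0\}$. The term with $u=u_{i,l}$ vanishes outside $\bigcup_\Lambda B_{i,\Lambda}$, and on that event $\lambda$ is disclosed at $t_i$. So $X^m$ is an $\hh^m$-martingale. At most $\lambda$ terms of the sum are nonzero and each is bounded by $2$, so $\|X^m\|_{H^p}\le1$.

On $B_{i,\Lambda}$ we have $\tau<t_i$. Hence $b_{i,l}$ is already known at time $t_i$ in $(\hh^m)^{\xi,\tau}$. In that filtration $X^m$ is predictable and of finite variation, so its canonical decomposition has no martingale part. Since $\sum_u|b_u|=\lambda$, Lemma \ref{lem:spell} allows us to choose the spelling so that
\begin{equation}\label{lower}
\|X^m\|_{S^r((\hh^m)^{\xi,\tau})}=\Big\|\int_0^\infty|dX^m_t|\Big\|_r\ge\frac13\|\lambda_m^{1/2}\|_\gamma .
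\end{equation}
Also $K_{p,r}\ge1$, as one sees by disclosing a fresh random sign at time $1$. Now \eqref{levels} and \eqref{lower} give $\Theta_\gamma\le12K_{p,r}$. With Steps 1 and 2, this proves the two-sided bounds and the equivalence of (b) and (c).

\emph{Step 5. The equivalence of {\rm(a)} and {\rm(b)}.}
Clearly (b) implies (a). If (b) fails, Step 2 and \eqref{levels} give indices $m_n$ for which the norm in \eqref{lower} exceeds $4^n$. Use a reserved uniform variable to draw $N$, independently of all these constructions, with $\P(N=n)=2^{-n}$. Let $\hh$ disclose $N$ at time zero and follow $\hh^{m_n}$ on $\{N=n\}$.

Then $X:=X^{m_N}$ belongs to $H^p(\hh)$. In $\hh^{\xi,\tau}$ it is predictable and of finite variation. The $L^r$ norm of its variation is at least $2^{-n/r}4^n$ for every $n$, so (a) fails. \qed

\section{Comparison with conditional entropies}

The infimum in \eqref{hon} is convenient for upper bounds. We now give a dual expression, which yields lower bounds: up to constants, the honest entropy is the largest conditional entropy of the pair at a random moment after its disclosure.

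Let $\Sigma$ be the set of random times $\sigma$ with finitely many values in $\D\cup\{\infty\}$ such that $\tau<\sigma$ on $\{\sigma<\infty\}$. Let $\F_\sigma$ be generated by the events $F\cap\{\sigma=t\}$ with $F\in\F_t$. Put $Z_\sigma:=\eta$ on $\{\sigma<\infty\}$ and $Z_\sigma:=\partial$ elsewhere. With $\pi_\sigma$ the conditional law of $Z_\sigma$ given $\F_\sigma$, define
\[
I_\sigma:=\log\frac1{\pi_\sigma\{Z_\sigma\}}\in[0,\infty].
\]

\begin{theorem}\label{th:peak}
Under \eqref{R}, for every $q\ge1/2$,
\[
1+\Hh_q(\xi,\tau)\asymp1+\sup_{\sigma\in\Sigma}\E[I_\sigma^q].
\]
\end{theorem}

\begin{proof}
Let $\mathcal C$ be an honest partition, and let $\zeta^n_t$ be $\F_t$-measurable and equal to $\eta$ on $C_n\cap\{\tau<t\}$. Put $\zeta^n_\infty:=\partial$. The random measure $\nu:=\sum_n\P(C_n)\delta_{\zeta^n_\sigma}$ is $\F_\sigma$-measurable, and $\nu\{Z_\sigma\}\ge\P(C_n)$ on $C_n$. Lemma \ref{lem:barron} gives $\E[I_\sigma^q]\le C_q(1+H_q(\mathcal C))$.

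Conversely, take the selection of Step 3 in the proof of Theorem \ref{th:main}. Put $(\sigma,Z):=(t_i,Y)$ on $B_{i,\Lambda}$, and $(\sigma,Z):=(\infty,\partial)$ elsewhere. Then $\sigma\in\Sigma$. Let $\cA$ be generated by $\F_\sigma$ and the events $B_{i,\Lambda}$. By \eqref{uniform}, the conditional law $\pi$ of $Z$ given $\cA$ satisfies $\pi\{Z\}=2^{-\lambda_m}$.

Let $\nu$ be the conditional law of $Z$ given $\F_\sigma$. Since $Z$ is a function of $Z_\sigma$, we have $\nu\{Z\}\ge e^{-I_\sigma}$. Lemma \ref{lem:barron} gives $\E[\lambda_m^q]\le C_q(1+\E[I_\sigma^q])$. We conclude by \eqref{levels} and \eqref{theta} with $\gamma=2q$.
\end{proof}

Suppose now that $\tau$ is thin, so that $\graph\tau\subset\bigcup_n\graph{T_n}$ for $\ff$-stopping times $T_n$ with disjoint graphs. Let $C_{n,x}:=\{\tau=T_n<\infty,\ \xi=x\}$, and let $z^{n,x}_t:=\P(C_{n,x}|\F_t)$ be taken c\`adl\`ag. The entropy of \cite{aksamit} is
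\[
H_q(\xi,\tau):=\sum_{n,x}\E\Big[\id_{C_{n,x}}\big[\log(1/z^{n,x}_{T_n})\big]^q\Big].
\]

\begin{theorem}\label{th:thin}
If $\tau$ is thin and $q\ge1/2$, then $\Hh_q(\xi,\tau)\le C_q(1+H_q(\xi,\tau))$. Consequently, for $1\le r<p<\infty$ and $\frac1r=\frac1p+\frac1\gamma$, the condition $H_{\gamma/2}(\xi,\tau)<\infty$ implies that $H^p(\hh)$ embeds continuously in $S^r(\hh^{\xi,\tau})$ for every $\hh\supset\ff$.
\end{theorem}

\begin{proof}
As in \cite{yor85,aksamit}, consider $f:=\inf_{t\ge T_n}z^{n,x}_t$ on $C_{n,x}$, and put $f:=1$ on $\{\tau=\infty\}$. For $v>0$, stop $z^{n,x}$ when it first falls below $e^{-v}z^{n,x}_{T_n}$ after $T_n$. This gives
\[
\P\big(C_{n,x}\cap\{f<e^{-v}z^{n,x}_{T_n}\}\big)\le e^{-v}\P(C_{n,x}).
\]
Hence $f>0$ a.s.\ and $\E[(\log(1/f))^q]\le C_q(1+H_q(\xi,\tau))$.

The set $\{(T_n,x):T_n<t,\ z^{n,x}_t\ge1/k\}$ is an $\F_t$-list of length $k$, and it contains $\eta$ on $\{f\ge1/k,\ \tau<t\}$. So $\lceil1/f\rceil$ is a width function. It remains to apply \eqref{theta} and Theorem \ref{th:main}.
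\end{proof}

There is no reverse inequality, even under the assumptions of \cite{aksamit}.

\begin{example}
Let $\ff$ be the filtration of a Brownian motion $W$, and $\Phi$ the standard normal distribution function. Let $\vartheta\in(0,1)$ be $\F_1$-measurable with $\E[\log\log(e/\vartheta)]=\infty$. Take $\xi\equiv1$ and
\[
\tau:=\min\{n\ge1:\Phi(W_{n+1}-W_n)\le\vartheta\}.
\]
This time is thin, with $T_n=n$, and $\P(\tau=n|\F_n)=\vartheta$ on $\{\tau\ge n\}$. So $H_q(\xi,\tau)=\infty$ for all $q>0$. On $\{\tau<t\}$, however, $\tau$ equals the $\F_t$-measurable variable $\tau\wedge\lfloor t\rfloor$. Thus $\Hh_q(\xi,\tau)=0$, and the embeddings hold even with $r=p$.
\end{example}

\appendix
\section{Auxiliary lemmas}

The first lemma is a standard inequality of information theory, usually attributed to Barron \cite{barron}.

\begin{lemma}\label{lem:barron}
Let $Z$ take values in a standard Borel space, let $\pi$ be its conditional law given a $\sigma$-field $\cA$, and let $\nu$ be an $\cA$-measurable random measure of mass at most one. Then, for $q>0$,
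\[
\E\big[(\log(1/\pi\{Z\}))^q\big]\le C_q\Big(1+\E\big[(\log(1/\nu\{Z\}))^q\big]\Big).
\]
\end{lemma}

\begin{proof}
Summing over the atoms of $\nu$, we get $\P(\pi\{Z\}<e^{-v}\nu\{Z\}\,|\,\cA)\le e^{-v}$ for $v>0$. So $\log(1/\pi\{Z\})$ exceeds $\log(1/\nu\{Z\})$ by at most a variable with an exponential tail.
\end{proof}

The second lemma iterates the usual functional representation of a channel, in which one output is drawn for each possible input.

\begin{lemma}\label{lem:decoy}
Let $\cA_1\subset\dots\subset\cA_{n+1}$ be $\sigma$-fields, and let $b_l\in\{-1,0,1\}$ be $\cA_{l+1}$-measurable for $l\le n$. Using uniform variables independent of $\cA_{n+1}\vee\sigma(\tau)$, one can construct $\Gamma\in[0,\infty]^{3^n}$ which always has $\tau$ among its coordinates and is conditionally independent of $b_l$ given $\cA_l$, for every $l\le n$.
\end{lemma}

\begin{proof}
Put $\Gamma_{n+1}:=\tau$ and proceed backwards. Given $\Gamma_{l+1}$, let $Q_v$, for $v\in\{-1,0,1\}$, be $\cA_l$-measurable kernels such that $Q_{b_l}$ is the conditional law of $\Gamma_{l+1}$ given $\cA_l\vee\sigma(b_l)$. Draw $D_v$ from $Q_v$, using three new uniform variables. Let $\Gamma_l$ be the triple $(D_{-1},D_0,D_1)$ with the entry $D_{b_l}$ replaced by $\Gamma_{l+1}$.

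Given $\cA_l\vee\sigma(b_l)$, the law of $\Gamma_l$ is $Q_{-1}\otimes Q_0\otimes Q_1$, which is $\cA_l$-measurable. So $\Gamma_l$ is conditionally independent of $b_l$ given $\cA_l$. For $j>l$, the vector $\Gamma_l$ is a function of $\Gamma_{l+1}$, of $\cA_j$-measurable variables and of the new uniform variables. It therefore inherits from $\Gamma_{l+1}$ the conditional independence of $b_j$ given $\cA_j$. Take $\Gamma:=\Gamma_1$.
\end{proof}

The last lemma is a martingale form of the familiar bound $\sqrt{\log N}$ for a maximum of $N$ subgaussian variables. Its proof combines an entropy estimate, in the spirit of \cite{meyer,yor85}, with the classical proof of Fefferman's inequality \cite{garsia}.

\begin{lemma}\label{lem:max}
Let $(d_i)_{1\le i\le n}$ be martingale differences for $(\cA_i)_{0\le i\le n}$. For $N\in\N$, let $v^N_i$ be $\cA_{i-1}$-measurable with $|v^N_i|\le1$. Put
\[
M^N_j:=\sum_{i\le j}v^N_id_i,\qquad w_N:=\sqrt{1+\log N},\qquad M^*:=\sup_{N,j}\frac{|M^N_j|}{w_N},\qquad s_j:=\Big(\sum_{i\le j}d_i^2\Big)^{1/2}.
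\]
Then $\|M^*\|_p\le14p\,\|s_n\|_p$ for $1\le p<\infty$.
\end{lemma}

\begin{proof}
By monotone convergence we may restrict $N$ to a finite set.

\emph{Step 1. The case $p=1$.}
Let the random pair $(\nu,\rho)$ maximise $M^N_j/w_N$ over $N$ and $0\le j\le n$. Put
\[
x^N_i:=\P(\nu=N,\rho\ge i\,|\,\cA_{i-1}),\quad y^N_i:=\P(\nu=N,\rho\ge i\,|\,\cA_i),\quad\theta_i:=\sum_N\frac{|y^N_i-x^N_i|}{w_N}.
\]
Then $\theta_i\le2$ and $x^N_{i+1}\le y^N_i$. Since $\E[x^N_iv^N_id_i]=0$,
\begin{equation}\label{dual}
\E[M^\nu_\rho/w_\nu]=\sum_{N,i}\E[(y^N_i-x^N_i)v^N_id_i]/w_N\le\E\sum_i|d_i|\theta_i .
\end{equation}

The function $h(x):=x\log(e/x)$ is nonnegative and increasing on $[0,1]$, with $h''(x)=-1/x$. With the convention $0/0=0$, Taylor's formula gives
\[
\E\Big[\frac{(y^N_i-x^N_i)^2}{x^N_i+y^N_i}\,\Big|\,\cA_{i-1}\Big]\le2\,\E[h(x^N_i)-h(y^N_i)|\cA_{i-1}]\le2\,\E[h(x^N_i)-h(x^N_{i+1})|\cA_{i-1}].
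\]
Since $\sum_N(x^N_i+y^N_i)\le2$, the Cauchy--Schwarz inequality gives
\[
\theta_i^2\le2\sum_N\frac{(y^N_i-x^N_i)^2}{w_N^2(x^N_i+y^N_i)} .
\]
By concavity, $h(x)\le2x\log N+N^{-2}$. Summing over times, we obtain
\[
\E\Big[\sum_{j\ge i}\theta_j^2\,\Big|\,\cA_i\Big]\le4+4\sum_N\frac{h(x^N_{i+1})}{w_N^2}\le20 .
\]
Hence $\E\sum_is_i\theta_i^2=\E\sum_i(s_i-s_{i-1})\sum_{j\ge i}\theta_j^2\le20\,\E s_n$. Also $\sum_id_i^2/s_i\le2s_n$. By the Cauchy--Schwarz inequality, the right-hand side of \eqref{dual} is at most $\sqrt{40}\,\E s_n$. Applying the same bound to $-v^N$, we get $\E M^*\le13\,\E s_n$.

\emph{Step 2. General $p$.}
Let $M^*_i$ be the same maximum restricted to $j\le i$. Apply Step 1 to the differences $\id_Ad_j$, $j>i$, with $A\in\cA_i$. Since $|d_i|\le s_n$, this gives
\[
\E[M^*_n-M^*_{i-1}|\cA_i]\le14\,\E[s_n|\cA_i],\qquad1\le i\le n .
\]
Garsia's lemma \cite{garsia} states that an adapted nondecreasing sequence $(V_i)$ with $V_0=0$ and $\E[V_n-V_{i-1}|\cA_i]\le\E[Z|\cA_i]$ for all $i$ satisfies $\|V_n\|_p\le p\|Z\|_p$. This completes the proof.
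\end{proof}

\end{document}
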